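\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathbb H}
\newcommand{\Rz}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\fF}{\mathfrak F}
\newcommand{\hl}{\widehat\ell}
\newcommand{\tl}{\widetilde\ell}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hull}{hull}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Adaptive estimation of linear functionals in functional linear models without normality or link conditions}
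\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a linear functional of the slope in functional linear regression when neither the smoothness of the slope nor the distribution of the regressor is known. \citet{JS12} bound the risk of a data-driven estimator assuming joint normality, a link between the covariance operator and a fixed basis, and a side condition on the optimal dimension. We prove an adaptive risk bound that needs none of the three. The regressor may have any distribution with a finite second moment. The error is conditionally centered, has a finite variance, and may be arbitrarily heteroscedastic. In this generality the minimax risk is determined by a modulus of continuity taken in $L^1$, and not by the covariance operator. Our estimator attains it, at a logarithmic cost, over every bounded nested scale of symmetric convex classes. In the setting of Johannes and Schenk it also adapts to an unknown radius, and it satisfies their bound under a small-ball condition. Without a link condition, adaptation to all monotone ellipsoids can cost a power of the sample size. For weights of at least polynomial growth we determine this cost up to logarithms, for every distribution of the regressor.
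\end{abstract}

{\footnotesize\noindent\emph{Keywords:} Adaptation, Linear functional, Lepski's method, Modulus of continuity, Heteroscedasticity, Heavy tails, Link condition.\\
\emph{AMS subject classifications:} Primary 62J05; secondary 62G05, 62C20, 62G35.}

\section{Introduction}

Let $X$ be a random element of a separable Hilbert space $\Hs$ with inner product $\ip{\cdot,\cdot}$ and norm $\|\cdot\|$. In the functional linear model a real response is generated by
\begin{equation}\label{model}
Y=\ip{\phi,X}+\sigma\eps,\qquad\sigma>0,
\end{equation}
where the slope $\phi\in\Hs$ is unknown. From $n$ independent copies of $(Y,X)$ we wish to estimate $\ell(\phi)$ for a given linear functional $\ell$, such as a point value or a local average.

For Gaussian observations with a known operator this problem is well understood. The minimax risk over a convex class is described by a modulus of continuity \citep{Do94}. Adaptation to an unknown class usually costs a logarithm \citep{Le90,BL96}. \citet{CL05} express the cost through a between-class modulus and show that it can be polynomial for classes that are not nested.

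In model \eqref{model} the covariance operator $\Gamma$ of $X$ is unknown. \citet{CH06} obtain rates for bounded functionals under conditions in the eigenbasis of $\Gamma$. \citet{JS13} treat general functionals on ellipsoids. They assume that $\Gamma$ is linked to the basis defining the ellipsoid and that moments of order $48$ are bounded. Without a link, \citet{CY12} study the prediction risk, and \citet{PWX24} the minimax risk over a known ellipsoid under a bound on the conditional noise covariance. Under a link, \citet{CJ12} give an adaptive estimator for global losses.

The closest work is \citet{JS12}. Their main result, Theorem 3.1, states that a data-driven Galerkin estimator of $\ell(\phi)$ attains the minimax rate with $n^{-1}$ replaced by $(1+\log n)/n$. It assumes that $(X,\eps)$ is jointly normal, that $\Gamma$ satisfies the link condition, and that the optimal dimension obeys a growth restriction. They remark that suitable moment conditions could replace normality.

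Our aim is to find out what remains true without these hypotheses. We assume that $X$ and $\eps$ have second moments and that $\E[\eps\mid X]=0$. The relevant quantity for a symmetric convex class $\cF$ turns out to be
\begin{equation}\label{modulus}
\omega(t;\cF):=\sup\{|\ell(h)|:\ h\in\cF,\ \E|\ip{h,X}|\le t\}.
\end{equation}
For every distribution of $X$ the minimax risk is of order $\omega^2(n^{-1/2};\cF)$ (Theorem~\ref{t:minimax}). The main result, Theorem~\ref{t:main}, is an adaptive bound in terms of $\omega$. It has three consequences.
\begin{enumerate}
\item Over any bounded nested scale of classes, such as Sobolev or H\"older balls of a given radius, adaptation costs at most a logarithm. Nothing is required of $X$ beyond its second moment (Corollary~\ref{c:nested}).
\item The bound of \citet{JS12} is attained, by a fully data-driven estimator, without the growth restriction, under a weaker link, and with normality replaced by a small-ball condition (Corollary~\ref{c:link}).
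\item Without a link, no estimator satisfies such a bound for all monotone ellipsoids (Proposition~\ref{p:counter}). For weights of at least polynomial growth, our estimator pays the smallest possible price up to logarithms, whatever the distribution of $X$ (Theorem~\ref{t:price}).
\end{enumerate}

Several ingredients of the method are classical. Weights that minimize a bound on bias and variance given the design are used by \citet{Do94}, \citet{AK18} and \citet{HW21}. Medians over blocks go back to \citet{NY83}. The form of Lepski's method that intersects intervals is due to \citet{GN97}. Procedures built from pairs of classes appear in \citet{CL04} and \citet{JN20}. Our control of the design is in the spirit of the small-ball method of \citet{KM15}. The additional idea here is to penalize the weights in the \emph{supremum norm}. This makes the conditional variance of the error irrelevant. By duality it also reduces the analysis to empirical $L^1$ norms, which can be controlled from both sides under a second moment. No covariance matrix has to be inverted.

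Section~\ref{s:method} defines the estimator and presents the minimax theory. Section~\ref{s:upper} contains the adaptive bound, the main steps of its proof, and its consequences. Examples follow in Section~\ref{s:ex}, and the remaining proofs are in the Appendix.

\section{Methodology and review}\label{s:method}

The following assumption is in force throughout.

\begin{assumption}\label{a:model}
$\tau^2:=\E\|X\|^2<\infty$, $\E[\eps\mid X]=0$ and $\E\eps^2=1$.
\end{assumption}

The conditional variance of $\eps$ may be unbounded, and $X$ need not be centered. Put
\[
\|h\|_1:=\E|\ip{h,X}|,\qquad \|h\|_2^2:=\E\ip{h,X}^2=:\ip{\Gamma h,h},
\]
so that $\|h\|_1\le\|h\|_2\le\tau\|h\|$. Some statements will use the small-ball condition
\begin{equation}\label{smallball}
\|h\|_1\ge\kappa\|h\|_2\quad\text{for all }h\in\Hs\text{ and some }\kappa>0.
\end{equation}
It holds with $\kappa=\sqrt{2/\pi}$ for centered normal $X$. By H\"older's inequality it also follows from a uniform bound on a standardized moment of $\ip{h,X}$ of any order above two.

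The functional $\ell$ is defined on a linear subspace of $\Hs$. A \emph{class} is a non-empty, bounded, convex and symmetric subset of this subspace on which $\ell$ is bounded. For a family of classes, $\hull$ denotes the convex hull of $\{0\}$ and all its members. Rescaling shows that for every symmetric convex $\cC$
\begin{equation}\label{scale}
\omega(t;\cC)\le\omega(ct;\cC)\le c\,\omega(t;\cC),\qquad c\ge1.
\end{equation}
Let $\omega_2$ be the modulus defined with $\|\cdot\|_2$ in place of $\|\cdot\|_1$. Under \eqref{smallball} we have $\omega_2\le\omega\le\omega_2/\kappa$.

We fix an orthonormal basis $(\psi_j)_{j\ge1}$ and write $[h]_j=\ip{h,\psi_j}$. The projection on the first $m$ basis vectors is $\Pi_m$, with $\Pi_0=0$ and $\Pi_m^\perp=I-\Pi_m$.

\subsection{Adaptive estimation procedure}

The input is a collection $\fF$ of classes, divided into groups $\fF_1,\dots,\fF_M$. The collection may be uncountable and may depend on $n$. The union of its members must be bounded in $\Hs$. Except in Theorem~\ref{t:price}, our applications use $M=1$.

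\paragraph{An interval from one block.}
Consider $N$ observations $(Y_i,X_i)$ and put $t=N^{-1/2}$. For a class $\cC$ and $w\in\Rz^N$ let
\[
b(w;\cC):=\sup_{h\in\cC}\Big|\ell(h)-\frac1N\sum_{i=1}^Nw_i\ip{h,X_i}\Big|,\qquad
D(w;\cC):=b(w;\cC)+t|w|_\infty,
\]
and $D_*(\cC):=\inf_wD(w;\cC)$. Given an accuracy $\delta>0$ and group indices $g,g'$, we merge the classes that appear estimable with that accuracy:
\[
\widehat\cC:=\hull\{\cF\in\fF_g\cup\fF_{g'}:\ D_*(\cF)<\delta\}.
\]
Let $\widehat w$ be the first vector, in a fixed enumeration of $\mathbb Q^N$, such that $D(\widehat w;\widehat\cC)<D_*(\widehat\cC)+\delta$. It is a measurable function of the regressors alone (Appendix~\ref{app:not}). The \emph{block interval} is the closed interval with endpoints
\begin{equation}\label{block}
\frac1N\sum_{i=1}^N\widehat w_iY_i\ \pm\ 8\,\widehat s\,D(\widehat w;\widehat\cC),\qquad\text{where }\ \widehat s^{\,2}:=1+\frac1N\sum_{i=1}^NY_i^2.
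\end{equation}

\paragraph{Combination of the blocks.}
For $1\le k\le k_n:=\lceil2\log n\rceil+1$ define
\[
K_k:=16k+2\lceil4\log M\rceil+1,\qquad N_k:=\lfloor n/K_k\rfloor,\qquad t_k:=N_k^{-1/2},\qquad\delta_k:=2^kt_k.
\]
If $K_{k_n}>n$, set $\hl:=0$. Otherwise, at each level $k$, form $K_k$ disjoint blocks of size $N_k$ and compute \eqref{block} on each of them with $\delta=\delta_k$. Let $I_{kgg'}$ be the closed interval from the median of the left endpoints to the median of the right endpoints. Note that $I_{kgg'}=I_{kg'g}$. Put
\[
U_{kg}:=[-n,n]\cap\bigcap_{k'=k}^{k_n}\ \bigcap_{g'=1}^MI_{k'gg'},\qquad U_{k_n+1,g}:=[-n,n].
\]
Let $(\widehat k,\widehat g)$ be the lexicographically smallest pair for which $U_{kg}$ is non-empty. The estimator $\hl$ is the midpoint of $U_{\widehat k\widehat g}$. It depends only on the data, on $\ell$ and on the grouped collection.

\subsection{Minimax theory}

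\paragraph{Review of the theory under a link condition.}
Whenever ellipsoids are discussed, we take $\ell(h)=\sum_j[\ell]_j[h]_j$ with $[\ell]_1=1$, defined where the series converges absolutely. We write $\|h\|_\beta^2=\sum_j\beta_j[h]_j^2$. A sequence $\beta$ is \emph{admissible} if it is non-decreasing and unbounded, $\beta_1=1$ and $\sum_j[\ell]_j^2/\beta_j<\infty$. Then $\cF_\beta^r:=\{h:\|h\|_\beta^2\le r\}$ is a class.

Let $\gamma$ be positive, non-increasing and summable with $\gamma_1=1$, and let $d\ge1$. The link condition of \citet{JS12}, written $\Gamma\in\mathcal G_\gamma^d$, is that $d^{-2}\|h\|_{\gamma^2}^2\le\|\Gamma h\|^2\le d^2\|h\|_{\gamma^2}^2$ for all $h$. Since the square root is operator monotone, it implies
\begin{equation}\label{link}
d^{-1}\|h\|_\gamma^2\le\ip{\Gamma h,h}\le d\|h\|_\gamma^2\quad\text{for all }h\in\Hs.
\end{equation}
Their rate is
\[
\cR_*^\ell[x]:=\min_{m\ge1}\max\Big\{\sum_{j>m}\frac{[\ell]_j^2}{\beta_j},\ \max\Big(\frac{\gamma_m}{\beta_m},x\Big)\sum_{j\le m}\frac{[\ell]_j^2}{\gamma_j}\Big\}.
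\]
Their Theorem 3.1 bounds the risk over $\cF_\beta^r$ and $\mathcal G_\gamma^d$ by $C\cR_*^\ell[(1+\log n)/n]$. It assumes that $(X,\eps)$ is centered normal and that the minimizing $m$ satisfies $\gamma_m^{-1}\sum_{j\le m}[\ell]_j^2=o(n/\log n)$. We shall work with
\begin{equation}\label{S}
S(x):=\sum_{j\ge1}[\ell]_j^2\min\Big(\frac x{\gamma_j},\frac r{\beta_j}\Big)\le(1+r)\,\cR_*^\ell[x].
\end{equation}
The inequality follows by splitting the sum at the minimizing $m$.

\paragraph{Illustration.}
Let $[\ell]_j^2=j^{-2s}$ and $\gamma_j=j^{-2a}$ with $a>1/2$. Two of the cases in \citet{JS12} are \textit{(pp)}, where $\beta_j=j^{2p}$ with $p>0$ and $s>1/2-p$, and \textit{(ep)}, where $\beta_j=\exp(j^{2p}-1)$ with $p>0$. In case \textit{(pp)}, as $x\to0$, the order of $S(x)$ is $x^{(2p+2s-1)/(2p+2a)}$, $x\log(1/x)$ or $x$, according as $s-a$ is below, equal to or above $1/2$. In case \textit{(ep)} with $s-a<1/2$ it is $x(\log(1/x))^{(2a-2s+1)/(2p)}$.

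\paragraph{Arbitrary regressors.}
Fix $\sigma$ and the distribution of $X$. Let $\cR_n[\tl;\cF]$ be the supremum of $\E|\tl-\ell(\phi)|^2$ over $\phi\in\cF$ and over all conditional distributions of $\eps$ allowed by Assumption~\ref{a:model}. Put $\cR_n^*[\cF]:=\inf_{\tl}\cR_n[\tl;\cF]$. The estimators in this infimum may use $\sigma$ and the distribution of $X$. The next result is proved in Appendix~\ref{app:proofs}.

\begin{theo}\label{t:minimax}
Let $\cF$ and $\cF'$ be classes.
\begin{enumerate}
\item[(i)] For every $z>0$ and every estimator $\tl$,
\[
\max\big\{8\,\cR_n[\tl;\cF],\ 16e^{2z}\,\cR_n[\tl;\cF']\big\}\ge\omega^2\big(\sigma\sqrt{z/n};\hull\{\cF,\cF'\}\big).
\]
If $\eps$ is restricted to be standard normal and independent of $X$, the same holds with $\omega_2$ in place of $\omega$.
\item[(ii)] If $\|h\|^2\le r$ on $\cF$ and $n\ge2$, then
\[
\frac{\min(1,\sigma^2)}{16e^2}\,\omega^2(n^{-1/2};\cF)\le\cR_n^*[\cF]\le(1+\sigma^2)(4+12\tau\sqrt r)^2\,\omega^2(n^{-1/2};\cF).
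\]
\end{enumerate}
\end{theo}

Under \eqref{smallball}, independent normal errors are therefore as hard as any others, up to a constant. Without \eqref{smallball}, two regressors with the same covariance operator can have different minimax rates, as Section~\ref{s:ex} shows.

\section{Upper risk bound for the adaptive estimator}\label{s:upper}

\begin{assumption}\label{a:coll}
We have $\log M\le\sqrt n$. There are $R>0$ and an integer $0\le J\le n^{1/4}$ such that $\|\Pi_J^\perp h\|\le R$ on every class of $\fF$. If $J\ge1$, then \eqref{smallball} holds.
\end{assumption}

For $J=0$ this places no restriction on $X$. The option $J\ge1$ serves only to treat an unknown radius. The theoretical counterpart of $\widehat\cC$ is
\[
\cC_{gg'}(t,\delta):=\hull\{\cF\in\fF_g\cup\fF_{g'}:\ \omega(t;\cF)\le\delta\}.
\]
We measure the loss caused by merging classes by a number $\Lambda\ge1$ such that
\begin{equation}\label{Lambda}
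\omega\big(t;\cC_{gg'}(t,\delta)\big)\le\Lambda\delta\quad\text{for all }g,g',\ \delta>0\text{ and }t\in\{t_1,\dots,t_{k_n}\}.
\end{equation}

\begin{theo}\label{t:main}
Let Assumptions~\ref{a:model} and~\ref{a:coll} and \eqref{Lambda} hold. Let $\cF\in\fF$ and $\phi\in\cF$, and suppose that $\|h\|^2\le r$ and $|\ell(h)|\le L$ on $\cF$. If $\sigma>1$, let $q$ be a number with
\begin{equation}\label{q}
\E\min(Y^2,q\sigma^2)\ge\sigma^2/2.
\end{equation}
Put $u_n:=\log M+\log\big(e+n\,\omega^2(n^{-1/2};\cF)\big)$. Then for all $n\ge1$
\[
\E|\hl-\ell(\phi)|^2\le C\Lambda^2\Big\{\omega^2\big(\sqrt{u_n/n};\cF\big)+\frac{u_n}n\Big\}.
\]
The constant $C$ depends only on upper bounds for $\tau,\sigma,R,r,L$, on $\kappa$ if $J\ge1$, and on $q$ if $\sigma>1$.
\end{theo}

\begin{rem}\label{r:q}
Condition \eqref{q} excludes no distribution. Indeed $\E Y^2\ge\sigma^2$ and $Y^2\le2r\|X\|^2+2\sigma^2\eps^2$, so by dominated convergence one $q$ serves for all $\phi\in\cF$. In the centered normal case $q=2$ is enough, because $\min(y,2)\ge y-y^2/8$. For $\sigma\le1$ the bound is uniform over all error distributions, and any other known bound on $\sigma$ reduces to this case by rescaling. If $\ell$ does not vanish on $\cF$, then by \eqref{scale} the term $u_n/n$ is at most a constant multiple of the first term.
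\end{rem}

The proof starts with a deterministic property of the selection rule.

\begin{lem}\label{l:select}
Let $|\vartheta|\le n$ and $k\le k_n$. Suppose that for some $g$ we have $\vartheta\in I_{k'gg'}$ for all $k\le k'\le k_n$ and all $g'$. Then $|\hl-\vartheta|$ is at most the largest length of the intervals $I_{kgg'}$, $1\le g'\le M$.
\end{lem}

\begin{proof}
Since $\vartheta\in U_{kg}$, we have $\widehat k\le k$. Hence $\hl\in U_{\widehat k\widehat g}\subset I_{k\widehat gg}=I_{kg\widehat g}$, and this interval also contains $\vartheta$.
\end{proof}

All the probability needed is in the next proposition, which concerns a single block. Its proof is given in Appendix~\ref{app:proofs}. Put
\[
A:=4+256R\tau,\qquad C_0:=48A^2(1+16\,\E Y^2)^{1/2},\qquad N_0:=\max(1,\,128q,\,2^{16}J/\kappa^2).
\]
In $N_0$ the second entry is omitted if $\sigma\le1$, and the third if $J=0$. Note that $\E Y^2\le\sigma^2+r\tau^2$.

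\begin{prop}\label{p:block}
In the setting of Theorem~\ref{t:main} let $\cF\in\fF_g$. Suppose that $N_k\ge N_0$ and $2A\,\omega(t_k;\cF)<\delta_k$. Then, for each $g'$ and each block of level $k$, with probability at least $3/4$ the block interval contains $\ell(\phi)$ and has length at most $C_0\Lambda\delta_k$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\vartheta=\ell(\phi)$ and $\omega(t)=\omega(t;\cF)$, and let $\cF\in\fF_g$. Since $|\hl|\le n$ and $|\vartheta|\le L$, it suffices to treat $n\ge n_0$, where $n_0$ has the same dependencies as $C$. From $\log M\le\sqrt n$ we get $K_{k_n}\le C\sqrt n$. As $J\le n^{1/4}$, we may thus assume that $N_k\ge N_0$ for all $k\le k_n$, that $n\ge L$, and that $\sqrt n>2AL$. Then
\[
\sqrt{K_k/n}\le t_k\le\sqrt{2K_k/n},\qquad t_k\le t_{k+1}\le2t_k,
\]
where the last inequality uses $K_{k+1}\le2K_k$.

\emph{The oracle level.} Let $k^*$ be the smallest $k\ge1$ with $2A\omega(t_k)<\delta_k$, that is, with $2A\omega(t_k)/t_k<2^k$. By \eqref{scale}, the ratio $\omega(t_k)/t_k$ is non-increasing in $k$ and at most $\sqrt n\,\omega(n^{-1/2})\le\sqrt nL$. Since $2^{k_n}\ge n$, such a $k^*\le k_n$ exists, and the defining inequality holds for all $k^*\le k\le k_n$. The same bound on the ratio gives $K_{k^*}\le Cu_n$. If $k^*\ge2$, minimality yields
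\[
\delta_{k^*}\le4\delta_{k^*-1}\le8A\omega(t_{k^*-1})\le8A\omega(t_{k^*}).
\]
If $k^*=1$, then $\delta_{k^*}=2t_1$. In both cases \eqref{scale} implies
\begin{equation}\label{oracle}
\delta_{k^*}^2\le C\big\{\omega^2(\sqrt{u_n/n})+u_n/n\big\}.
\end{equation}

\emph{The medians.} Fix $k\ge k^*$ and $g'$. Call a block good if the conclusion of Proposition~\ref{p:block} holds for it. The left endpoint of a good block interval lies in $[\vartheta-C_0\Lambda\delta_k,\vartheta]$, and the right endpoint lies in $[\vartheta,\vartheta+C_0\Lambda\delta_k]$. If more than half of the blocks are good, the same is true of the two medians. The blocks are independent, so by Hoeffding's inequality this fails with probability at most $e^{-K_k/8}\le e^{-2k}/M$. Let $G_k$ be the event that all the intervals $I_{kgg'}$, $1\le g'\le M$, contain $\vartheta$ and have length at most $2C_0\Lambda\delta_k$. A union bound gives $P(G_k^c)\le e^{-2k}$.

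\emph{Conclusion.} Let $\widetilde k$ be the smallest $k\in\{k^*,\dots,k_n+1\}$ such that $G_{k'}$ occurs for all $k\le k'\le k_n$. If $\widetilde k\le k_n$, Lemma~\ref{l:select} gives $|\hl-\vartheta|\le2C_0\Lambda\delta_{\widetilde k}$. Otherwise $|\hl-\vartheta|\le2n$. For $k\ge k^*$ the event $\{\widetilde k=k+1\}$ is contained in $G_k^c$. Therefore
\[
\E|\hl-\vartheta|^2\le4C_0^2\Lambda^2\Big\{\delta_{k^*}^2+\sum_{k=k^*}^{k_n-1}\delta_{k+1}^2e^{-2k}\Big\}+4n^2e^{-2k_n}.
\]
We have $\delta_{k+1}^2\le8\cdot4^kK_{k+1}/n$ and $4<e^2$, so the sum is at most $C(1+\log M)/n$. The last term is at most $4n^{-2}$. Together with \eqref{oracle} this proves the theorem.
\end{proof}

\paragraph{Nested classes.}
Suppose that $\fF$ is totally ordered by inclusion. The union of its classes with modulus at most $\delta$ is then convex and has modulus at most $\delta$. Hence $\Lambda=1$, and we obtain the following result.

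\begin{coro}\label{c:nested}
Let $\fF$ be a nested collection of classes contained in a ball of radius $R$, and take $M=1$. For every distribution satisfying Assumption~\ref{a:model}, every $\cF\in\fF$ and every $\phi\in\cF$,
\[
\E|\hl-\ell(\phi)|^2\le C\big\{\omega^2(\sqrt{u_n/n};\cF)+u_n/n\big\},\qquad u_n=\log\big(e+n\,\omega^2(n^{-1/2};\cF)\big),
\]
with $C$ as in Theorem~\ref{t:main} for $J=0$.
\end{coro}

\begin{rem}\label{r:log}
The factor $u_n$ is the analogue of the logarithm of a ratio of moduli found by \citet{CL05} in white noise. It cannot be reduced, for any distribution of $X$, in the following sense. Let $\sigma\le1$ and suppose that $v_n:=n\,\omega^2(n^{-1/2};\cF)\to\infty$. Apply Theorem~\ref{t:minimax}(i) with $\cF'=\{0\}$ and $z=\frac14\log v_n$. Every estimator with $\cR_n[\tl;\{0\}]=o(\sqrt{v_n}/n)$ then satisfies $\cR_n[\tl;\cF]\ge c\,\omega^2(\sqrt{u_n/n};\cF)$ for large $n$. The estimator of Corollary~\ref{c:nested} has risk $O(1/n)$ at $0$, since adding $\{0\}$ to $\fF$ does not change it.
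\end{rem}

\paragraph{All ellipsoids under a link condition.}
Take $M=1$, $J=\lfloor n^{1/4}\rfloor$ and
\begin{equation}\label{allell}
\fF=\{\cF_\beta^r:\ \beta\text{ admissible},\ 0<r\le\min(n,\beta_{J+1})\}.
\end{equation}
The resulting estimator uses only the data, the basis and $\ell$.

\begin{coro}\label{c:link}
Let Assumption~\ref{a:model}, \eqref{smallball} and \eqref{link} hold. Let $\beta$ be admissible, $r>0$ and $\phi\in\cF_\beta^r$, and let $q$ be as in Theorem~\ref{t:main}. Put $x_n:=n^{-1}\log(e+nS(1/n))$. Then the estimator based on \eqref{allell} satisfies, for all $n\ge1$,
\[
\E|\hl-\ell(\phi)|^2\le C\,S(x_n)\le C'\,\cR_*^\ell[(1+\log n)/n].
\]
The constants depend only on $\beta,r,\gamma,d,\ell,\sigma,\kappa$ and $q$.
\end{coro}

\begin{proof}
We first show that, for every admissible $\beta$ and all $r,x>0$,
\begin{equation}\label{Somega}
S(x)/d\le\omega^2(\sqrt x;\cF_\beta^r)\le2d\,S(x)/\kappa^2.
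\end{equation}
Put $\mu_j=\min(x/\gamma_j,r/\beta_j)$. The element with $[h]_j=[\ell]_j\mu_j/\sqrt{S(x)}$ lies in $\cF_\beta^r$. It satisfies $\|h\|_1^2\le d\|h\|_\gamma^2\le dx$ and $\ell(h)=\sqrt{S(x)}$, so \eqref{scale} gives the lower bound. Conversely, $\|h\|_1\le\sqrt x$ implies $\|h\|_\gamma^2\le dx/\kappa^2$. For such $h\in\cF_\beta^r$ the Cauchy--Schwarz inequality gives
\[
\ell(h)^2\le S(x)\sum_j[h]_j^2/\mu_j\le S(x)(d/\kappa^2+1).
\]

Next we verify \eqref{Lambda} with $\Lambda=2d/\kappa$. Fix $t=\sqrt x$ and $\delta>0$. Let $m\in\{0,1,\dots,\infty\}$ be maximal with $x\sum_{j\le m}[\ell]_j^2/\gamma_j\le d\delta^2$. Consider any ellipsoid $\cF_\beta^r$ with modulus at most $\delta$. By \eqref{Somega}, its sum $S(x)$ is at most $d\delta^2$. The indices with $x/\gamma_j\le r/\beta_j$ form an initial segment, which therefore ends at or before $m$. Hence $r\sum_{j>m}[\ell]_j^2/\beta_j\le d\delta^2$, and so
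\[
\Big|\sum_{j>m}[\ell]_j[h]_j\Big|\le\sqrt d\,\delta
\]
on this ellipsoid. Since $m$ does not depend on the ellipsoid, the bound holds on all of $\cC_{11}(t,\delta)$. If moreover $\|h\|_1\le t$, then
\[
\Big|\sum_{j\le m}[\ell]_j[h]_j\Big|\le(d\delta^2/x)^{1/2}\|h\|_\gamma\le d\delta/\kappa.
\]
This proves \eqref{Lambda}.

Assumption~\ref{a:coll} holds with $R=1$, and $\tau^2\le d\sum_j\gamma_j$. As $\beta$ is unbounded, the given ellipsoid belongs to \eqref{allell} for all $n\ge n_1(\beta,r)$. For these $n$ the first inequality follows from Theorem~\ref{t:main}, \eqref{Somega}, and the bounds $S(x)\ge\min(x,r)$ and $S(cx)\le cS(x)$ for $c\ge1$. For $n<n_1$ it follows from $|\hl|\le n$. The second inequality follows from $x_n\le C(1+\log n)/n$ and \eqref{S}.
\end{proof}

In the centered normal case $\kappa=\sqrt{2/\pi}$ and $q=2$, so the bound is uniform over $\cF_\beta^r$ and $\mathcal G_\gamma^d$. Thus $\hl$ satisfies the conclusion of Theorem 3.1 of \citet{JS12}, with no condition on the optimal dimension.

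\paragraph{Illustration continued.}
In case \textit{(pp)} the bound $S(x_n)$ is of order
\[
(n^{-1}\log n)^{(2p+2s-1)/(2p+2a)},\qquad n^{-1}\log n\,\log\log n,\qquad n^{-1},
\]
according as $s-a$ is below, equal to or above $1/2$. \citet{JS12} state their rates for $p+a\ge3/2$, a restriction that is not needed here. In the last two regimes they obtain $n^{-1}(\log n)^2$ and $n^{-1}\log n$. In case \textit{(ep)} with $s-a<1/2$, the loss relative to $S(1/n)$ is $\log\log n$ instead of $\log n$.

\paragraph{All ellipsoids without a link condition.}
Fix an admissible $\beta^0$ with $\beta_j^0\ge j^\eta$ for some $\eta>0$. Let $\mathfrak E$ consist of all $\cF_\beta^1$ with admissible $\beta\ge\beta^0$. Define
\[
\pi_n:=\inf_{\tl}\sup_{\cF\in\mathfrak E}\frac{\cR_n[\tl;\cF]}{\cR_n^*[\cF]},\qquad
Q_n:=\sup_{\cF,\cF'\in\mathfrak E}\frac{\omega^2(n^{-1/2};\hull\{\cF,\cF'\})}{\max\{\omega^2(n^{-1/2};\cF),\,\omega^2(n^{-1/2};\cF')\}}.
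\]
Thus $\pi_n$ is the price of adaptation for a statistician who knows the distribution of $X$. The quantity $Q_n\ge1$ involves only two ellipsoids at a time.

\begin{theo}\label{t:price}
Let $\sigma\le1$. For every distribution of $X$ with $\tau<\infty$ and all $n\ge n_0(\eta)$,
\[
C^{-1}Q_n\le\pi_n\le C\,Q_n(\log n)^4,
\]
where $C$ depends only on $\tau,\sigma,\eta,\beta^0$ and $\ell$. The upper bound is attained by $\hl$ for a grouping of $\mathfrak E$ that does not depend on the distribution of $X$.
\end{theo}

The proof is in Appendix~\ref{app:proofs}. The theorem identifies what should replace the link condition. Adaptation over $\mathfrak E$ up to a power of $\log n$ is possible if and only if $Q_n$ is bounded by a power of $\log n$, and in that case $\hl$ achieves it.

\begin{rem}
Corollary~\ref{c:nested} and Theorem~\ref{t:price} use a known bound on the norm of the slope, whereas Corollary~\ref{c:link} does not. Errors that are merely uncorrelated with $X$ are not covered. We do not claim that the exponent $4$ is sharp, nor that $\hl$ can be computed efficiently for an arbitrary collection.
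\end{rem}

\section{Examples: point-wise and local average estimation}\label{s:ex}

\paragraph{Heavy tails.}
Let $\Hs=L^2[0,1]$ with the trigonometric basis. Let $X=\xi X^0$, where $X^0$ is centered normal with a covariance operator satisfying \eqref{link}, and $\xi$ is an independent real variable with $\E\xi^2=1$. Then \eqref{link} holds for $X$, and \eqref{smallball} holds with $\kappa=\sqrt{2/\pi}\,\E|\xi|$. Neither $X$ nor $\eps$ need have a moment of order above two.

For a point value $[\ell]_j^2\le2$, and for the average over an interval $[\ell]_j^2\le Cj^{-2}$. With $\beta$ and $\gamma$ as in case \textit{(pp)}, Corollary~\ref{c:link} gives the rates
\[
(n^{-1}\log n)^{(2p-1)/(2p+2a)}\quad(p>1/2)\qquad\text{and}\qquad(n^{-1}\log n)^{(2p+1)/(2p+2a)}\quad(p>0),
\]
respectively. These are the rates known for normal data.

\paragraph{Two regressors with the same covariance operator.}
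Let $\ell(h)=h(s_0)$ with $s_0\in(0,1)$. Consider the nested H\"older classes
\[
\mathcal H_\alpha=\{h:\ |h|\le1,\ |h(s)-h(y)|\le|s-y|^\alpha\text{ on }[0,1]\},\qquad0<\alpha\le1.
\]
Let $X(s)=|s-s_0|^\theta W(s)$ with $\theta\ge0$, where $W$ is a Brownian motion or a compensated Poisson process of unit rate. Both choices give the same $\Gamma$.

\begin{prop}
Put $\varrho=2$ in the Brownian case and $\varrho=1$ in the Poisson case, and let $\nu=\alpha/(\alpha+\theta+1+1/\varrho)$. Then $\cR_n^*[\mathcal H_\alpha]\asymp n^{-\nu}$. The estimator of Corollary~\ref{c:nested}, which uses none of $\alpha,\theta,\varrho$, has risk $O((n^{-1}\log n)^\nu)$ on $\mathcal H_\alpha$.
\end{prop}

\begin{proof}
We have $\ip{h,X}=\int_0^1G\,dW$ with $G(s)=\int_s^1h(y)|y-s_0|^\theta dy$. In the Brownian case $\|h\|_1=\sqrt{2/\pi}\,\|G\|_{L^2}$. In the Poisson case $\|h\|_1\le2\|G\|_{L^1}$. Restricting to the events of no jump and of exactly one jump gives
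\[
\|h\|_1\ge e^{-1}\Big(\Big|\int_0^1G\Big|+\Big\|G-\int_0^1G\Big\|_{L^1}\Big)\ge e^{-1}\|G\|_{L^1}.
\]
So $\|h\|_1\asymp\|G\|_{L^\varrho}$ in both cases.

Let $h\in\mathcal H_\alpha$ with $h(s_0)=2\lambda^\alpha>0$. Then $\lambda\le1/2$, and $h\ge\lambda^\alpha$ on a subinterval of $[0,1]$ of length $\lambda$ with endpoint $s_0$. On the half of it farther from $s_0$ we have $-G'\ge2^{-\theta}\lambda^{\alpha+\theta}$. Hence $\|G\|_{L^\varrho}\ge c\lambda^{\alpha/\nu}$, which shows that $\omega(t;\mathcal H_\alpha)\le Ct^\nu$.

For the converse, choose $f$ supported in $[-1,1]$ with Lipschitz constant at most $1$, $|f|\le1/2$, $f(0)>0$ and $\int f(y)|y|^\theta dy=0$. For small $\lambda$ the function $h=\lambda^\alpha f((\cdot-s_0)/\lambda)$ lies in $\mathcal H_\alpha$. Its $G$ vanishes outside $[s_0-\lambda,s_0+\lambda]$ and is bounded by $\lambda^{\alpha+\theta+1}$. Thus $\omega(t;\mathcal H_\alpha)\asymp t^\nu$ as $t\to0$. Theorem~\ref{t:minimax} and Corollary~\ref{c:nested} now give the claims.
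\end{proof}

The slower Poisson rate refers to the worst case over heteroscedastic errors. The logarithm is necessary in the sense of Remark~\ref{r:log}.

\paragraph{A polynomial price without a link.}
The last example shows that the link cannot simply be deleted from a theorem covering all monotone weights, even for normal data. Its functional has constant coefficients, which is the same order as for a point value.

\begin{prop}\label{p:counter}
Let $[\ell]_j=1$ for all $j$ and $\sigma=1$. There are a centered normal $X$ with strictly positive nuclear $\Gamma$, and admissible $\beta,\beta'$, with the following property for infinitely many $n$. Both $\cR_n^*[\cF_\beta^1]$ and $\cR_n^*[\cF_{\beta'}^1]$ are at most $Cn^{-1/3}$. Yet every estimator has maximal risk at least $cn^{-1/6}$ on one of the two ellipsoids, even for independent normal errors.
\end{prop}

\begin{proof}
For $k\ge1$ let $B_k=2^{4^k}$, so that $B_{k+1}=B_k^4$. Put $\beta_1=\beta_1'=1$ and
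\[
(\beta_{2k},\beta_{2k+1})=(B_k,B_k^4),\qquad(\beta'_{2k},\beta'_{2k+1})=(B_k^2,B_k^3).
\]
Define a strictly positive nuclear $\Gamma$ by
\[
\|h\|_2^2=[h]_1^2+\sum_{k\ge1}\Big\{B_k^{-2}\big([h]_{2k}/B_k-[h]_{2k+1}\big)^2+B_k^{-6}[h]_{2k}^2\Big\}.
\]
Let $n=B_k^6$ and $t=n^{-1/2}=B_k^{-3}$. Take $h$ in one of the two ellipsoids with $\|h\|_2\le t$.

The constraint $\|h\|_2\le t$ gives $|[h]_1|\le t$ and $|[h]_{2i}|+|[h]_{2i+1}|\le3B_i^3t$. So the indices below $2k$ contribute $O(B_k^{-9/4})$ to $\ell(h)$. By the ellipsoid constraint, the indices above $2k+1$ contribute $O(B_k^{-2})$. On $\cF_{\beta'}^1$ the two remaining coefficients are at most $B_k^{-1}$ in absolute value. On $\cF_\beta^1$ we have $|[h]_{2k+1}|\le B_k^{-2}$, and hence $|[h]_{2k}|\le B_k(B_k^{-2}+B_kt)=2B_k^{-1}$. Thus $\omega_2(t;\cdot)\le CB_k^{-1}=Cn^{-1/6}$ for both ellipsoids. Theorem~\ref{t:minimax}(ii) and \eqref{smallball} give the upper bounds.

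The element $h=\frac12(B_k^{-1/2}\psi_{2k}+B_k^{-3/2}\psi_{2k+1})$ lies in $\hull\{\cF_\beta^1,\cF_{\beta'}^1\}$. It has $\|h\|_2\le t$ and $\ell(h)^2\ge n^{-1/6}/4$. The normal version of Theorem~\ref{t:minimax}(i) with $z=1$ gives the lower bound.
\end{proof}

\appendix
\section*{Appendix}

\section{Notations and measurability}\label{app:not}

For a block of size $N$ we keep the notation $t=N^{-1/2}$ and put
\[
\|h\|_{1,N}:=\frac1N\sum_{i=1}^N|\ip{h,X_i}|,\qquad\widehat\omega(\cC):=\sup\{|\ell(h)|:\ h\in\cC,\ \|h\|_{1,N}\le t\}.
\]

If $D_*(\cF)<\delta$, then $|\ell(h)|\le\delta+(\delta/t)\|h\|_{1,N}$ on $\cF$. The union of the collection is bounded, so $\ell$ is bounded on $\widehat\cC$, and $\widehat\cC$ is a class. Consequently $D(\cdot;\widehat\cC)$ is finite and continuous, its infimum may be taken over $\mathbb Q^N$, and $\widehat w$ exists.

For fixed $w$ and $\cF$, the function $b(w;\cF)$ is continuous in $(X_1,\dots,X_N)$. Hence $\{D_*(\cF)<\delta\}$ is an open subset of $\Hs^N$. It follows that
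\[
b(w;\widehat\cC)=\sup_{\cF\in\fF_g\cup\fF_{g'}}\mathbf 1\{D_*(\cF)<\delta\}\,b(w;\cF)
\]
is lower semicontinuous in the regressors. This proves that $\widehat w$ and $\hl$ are measurable, also for uncountable collections.

\section{Preliminary results}

The first lemma is the usual duality of optimal recovery, applied to the pair of norms $\ell^1$ and $\ell^\infty$.

\begin{lem}\label{l:dual}
For every class $\cC$ we have $\widehat\omega(\cC)\le D_*(\cC)\le2\widehat\omega(\cC)$.
\end{lem}

\begin{proof}
For $h\in\cC$ and any $w$ we have $|\ell(h)|\le b(w;\cC)+|w|_\infty\|h\|_{1,N}$. This gives the first inequality.

For the second, write $\widehat\omega=\widehat\omega(\cC)$. Let $V$ be the linear span of $\cC$ and $p_\cC$ the Minkowski functional of $\cC$, which is a seminorm on $V$. If $h\in V$ and $c>\max(p_\cC(h),\|h\|_{1,N}/t)$, then $h/c$ is feasible in the definition of $\widehat\omega$. Hence
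\[
|\ell(h)|\le\widehat\omega\,\{p_\cC(h)+\|h\|_{1,N}/t\}.
\]
So the linear map $(h,(\ip{h,X_i})_{i\le N})\mapsto\ell(h)$, defined on a subspace of $V\times\Rz^N$, is dominated by the seminorm
\[
(h,y)\mapsto\widehat\omega\,\Big\{p_\cC(h)+\frac1{Nt}\sum_i|y_i|\Big\}.
\]
By the Hahn--Banach theorem it has a dominated linear extension, which we write as $(h,y)\mapsto\ell_0(h)+N^{-1}\sum_iw_iy_i$. Setting $h=0$ gives $|w|_\infty\le\widehat\omega/t$, and setting $y=0$ gives $|\ell_0|\le\widehat\omega$ on $\cC$. Since $\ell_0(h)=\ell(h)-N^{-1}\sum_iw_i\ip{h,X_i}$, we obtain $D(w;\cC)\le2\widehat\omega$.
\end{proof}

\begin{lem}\label{l:process}
For $\mathcal K\subset\Hs$ let $Z(\mathcal K):=\sup_{h\in\mathcal K}\big|\|h\|_{1,N}-\|h\|_1\big|$.
\begin{enumerate}
\item[(i)] If $\|h\|\le R$ on $\mathcal K$, then $(\E Z(\mathcal K)^2)^{1/2}\le4tR\tau$.
\item[(ii)] If \eqref{smallball} holds, and $\|\Pi_J^\perp h\|\le R$ and $\|h\|_1\le T$ on $\mathcal K$, then
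\[
(\E Z(\mathcal K)^2)^{1/2}\le4t\big(\sqrt J\,T/\kappa+R\tau\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By continuity we may take $\mathcal K$ countable. Let $e_1,\dots,e_N$ be independent random signs. We use symmetrization and then the contraction principle for the map $y\mapsto|y|$ \citep[Lemma 6.3 and Theorem 4.12]{LT91}. Each costs a factor $2$ in $L^2$, so
\begin{equation}\label{rad}
(\E Z(\mathcal K)^2)^{1/2}\le4\Big(\E\sup_{h\in\mathcal K}\Big|\frac1N\sum_{i=1}^Ne_i\ip{h,X_i}\Big|^2\Big)^{1/2}.
\end{equation}
Part (i) follows because $\E\|N^{-1}\sum_ie_iX_i\|^2=t^2\tau^2$.

For (ii), let $\xi=(\xi_1,\dots,\xi_{J'})$, with $J'\le J$, be an orthonormal basis of the span of $[X]_1,\dots,[X]_J$ in $L^2(P)$. Put $X^\circ=X-\sum_l\xi_l\E[\xi_lX]$. Then
\[
\ip{h,X}=\sum_lc_l(h)\xi_l+\ip{h,X^\circ},\qquad c_l(h)=\E[\xi_l\ip{h,X}],
\]
is an orthogonal decomposition in $L^2(P)$. In particular $\sum_lc_l(h)^2\le\|h\|_2^2\le T^2/\kappa^2$ on $\mathcal K$. Applying the decomposition to $h=\psi_j$ shows that $\Pi_JX^\circ=0$ almost surely and that $\E\|X^\circ\|^2\le\tau^2$. Let $\xi^{(i)}$ and $X_i^\circ$ be the copies belonging to $X_i$. Then
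\[
\sup_{h\in\mathcal K}\Big|\frac1N\sum_ie_i\ip{h,X_i}\Big|\le\frac T\kappa\Big|\frac1N\sum_ie_i\xi^{(i)}\Big|+R\Big\|\frac1N\sum_ie_iX_i^\circ\Big\|.
\]
The two norms on the right have second moments at most $t^2J$ and $t^2\tau^2$. Inserting this in \eqref{rad} proves (ii).
\end{proof}

The next lemma compares the two moduli for all sets at once. This is what allows us to use the random set $\widehat\cC$.

\begin{lem}\label{l:compare}
Let Assumption~\ref{a:coll} hold, and let $N\ge2^{16}J/\kappa^2$ if $J\ge1$. With probability at least $15/16$, all symmetric convex sets $\cC\subset\hull\fF$ satisfy
\[
A^{-1}\omega(t;\cC)\le\widehat\omega(\cC)\le A\,\omega(t;\cC).
\]
\end{lem}

\begin{proof}
Put $T=At$ and $\mathcal K=\{h:\|\Pi_J^\perp h\|\le R,\ \|h\|_1\le T\}$. We have $64tR\tau\le T/4$, and $64t\sqrt J/\kappa\le1/4$ if $J\ge1$. Lemma~\ref{l:process} therefore gives $16\,\E Z(\mathcal K)\le T/2$. By Markov's inequality, $Z(\mathcal K)\le T/2$ with probability at least $15/16$. We work on this event and take $h\in\hull\fF$. Recall that $T\ge4t$.

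If $\|h\|_1\le t$, then $h\in\mathcal K$, and so $\|h\|_{1,N}\le t+T/2\le T$.

If $\|h\|_{1,N}\le t$, then $\|h\|_1\le T$. Otherwise $h'=Th/\|h\|_1$ would lie in $\mathcal K$ and satisfy $t\ge\|h'\|_{1,N}\ge T-T/2>t$.

Thus, if $h\in\cC$ is feasible for one of the two moduli, then $h/A$ is feasible for the other.
\end{proof}

\section{Proofs of Proposition~\ref{p:block} and Theorems~\ref{t:minimax} and~\ref{t:price}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{p:block}]
We drop the index $k$ and consider four events, each of probability at least $15/16$.

The first is the event of Lemma~\ref{l:compare}.

The second is $|N^{-1}\sum_i\widehat w_i\eps_i|\le4t|\widehat w|_\infty$. Given the regressors, the weights are fixed and the errors are independent and centered. With $0/0=0$ this gives
\[
\E\Big(N^{-1/2}\sum_i\frac{\widehat w_i}{|\widehat w|_\infty}\,\eps_i\Big)^2\le\frac1N\sum_i\E\eps_i^2=1,
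\]
and Chebyshev's inequality applies.

The third is $\widehat s^{\,2}\le1+16\,\E Y^2$, for which we use Markov's inequality.

The fourth is $\widehat s\ge\sigma/2$, which always holds if $\sigma\le1$. Otherwise let $\mu=\E\min(Y^2,q\sigma^2)\ge\sigma^2/2$. The truncated variable has variance at most $q\sigma^2\mu$. Its sample mean is therefore below $\mu/2$ with probability at most $4q\sigma^2/(N\mu)\le8q/N\le1/16$.

Suppose that all four events occur. By Lemmas~\ref{l:dual} and~\ref{l:compare}, $D_*(\cF)\le2A\omega(t;\cF)<\delta$, so that $\phi\in\widehat\cC$. As $\widehat s\ge\max(1,\sigma/2)$,
\[
\Big|\frac1N\sum_i\widehat w_iY_i-\ell(\phi)\Big|\le b(\widehat w;\widehat\cC)+4\sigma t|\widehat w|_\infty\le8\,\widehat s\,D(\widehat w;\widehat\cC).
\]
Hence the block interval contains $\ell(\phi)$.

By the same two lemmas, $D_*(\cF')<\delta$ implies $\omega(t;\cF')\le A\delta$ for every $\cF'\in\fF$. Thus $\widehat\cC\subset\cC_{gg'}(t,A\delta)$. Using the lemmas once more, together with \eqref{Lambda}, we get
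\[
D(\widehat w;\widehat\cC)\le2A\,\omega(t;\widehat\cC)+\delta\le3A^2\Lambda\delta.
\]
The length of the interval is $16\,\widehat s\,D(\widehat w;\widehat\cC)\le C_0\Lambda\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
(i) Let $h\in\hull\{\cF,\cF'\}$ with $\|h\|_1\le\sigma\sqrt{z/n}$, and put $\Delta=|\ell(h)|$. By symmetry and convexity, $h=f-f'$ with $f\in\cF$ and $f'\in\cF'$. We place the noise where the two regression functions differ. Take $\eps$, given $X$, to be centered normal with variance
\[
v(X)=\frac12+\frac{|\ip{h,X}|}{2\|h\|_1},
\]
or with $v\equiv1$ if $\|h\|_1=0$. Then $\E\eps^2=1$. Let $P$ and $P'$ be the distributions of the sample under $f$ and $f'$. Their Kullback--Leibler divergence is
\[
\mathrm{KL}(P,P')=\frac n{2\sigma^2}\,\E\frac{\ip{h,X}^2}{v(X)}\le\frac{n\|h\|_1^2}{\sigma^2}\le z.
\]
Let $E=\{|\tl-\ell(f)|<\Delta/2\}$. If $P(E)\le1/2$, the risk at $f$ is at least $\Delta^2/8$. Otherwise the data-processing inequality gives
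\[
z\ge P(E)\log\frac1{P'(E)}-\log2\ge\frac12\log\frac1{P'(E)}-\log2.
\]
Then $P'(E)\ge e^{-2z}/4$, and the risk at $f'$ is at least $e^{-2z}\Delta^2/16$. Taking the supremum over $h$ proves the first claim. For independent normal errors use $v\equiv1$, for which $\mathrm{KL}(P,P')=n\|h\|_2^2/(2\sigma^2)$.

(ii) The lower bound follows from (i) with $\cF'=\cF$ and $z=1$, together with \eqref{scale}.

For the upper bound, treat the whole sample as one block, so that $t=n^{-1/2}$. Given $\delta>0$, let $w$ be the first rational vector with $D:=D(w;\cF)<D_*(\cF)+\delta$, and put $\tl=n^{-1}\sum_iw_iY_i$. With $v(X)=\E[\eps^2\mid X]$ we have, for $\phi\in\cF$,
\begin{equation}\label{cond}
\E\big[|\tl-\ell(\phi)|^2\mid X_1,\dots,X_n\big]\le\frac1n\sum_{i=1}^nD^2\big(1+\sigma^2v(X_i)\big).
\end{equation}
To separate $D$ from $v(X_i)$, let $Z_i$ be the supremum of Lemma~\ref{l:process} over $\cF$, computed from the sample without $X_i$. It is independent of $X_i$, and
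\[
(\E Z_i^2)^{1/2}\le4\tau\sqrt{r/(n-1)}\le6t\tau\sqrt r.
\]
If $h\in\cF$ and $\|h\|_{1,n}\le t$, then the empirical norm of $h$ without $X_i$ is at most $2t$, so $\|h\|_1\le2t+Z_i$. By Lemma~\ref{l:dual} and \eqref{scale},
\[
D\le2(2+Z_i/t)\,\omega(t;\cF)+\delta\quad\text{for every }i.
\]
Insert this bound in the $i$-th term of \eqref{cond} and use independence and $\E v(X_i)=1$. The risk is at most $(1+\sigma^2)\{(4+12\tau\sqrt r)\,\omega(t;\cF)+\delta\}^2$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:price}]
Put $t_0=n^{-1/2}$. Every $\cF\in\mathfrak E$ lies in the unit ball, contains $\psi_1$, and is contained in $\cF_{\beta^0}^1$. Hence $\ell$ is uniformly bounded on these classes, and $\omega(t_0;\cF)\ge t_0/(1+\tau)$. By Theorem~\ref{t:minimax}(ii), $\cR_n^*[\cF]\asymp\omega^2(t_0;\cF)$ uniformly over $\mathfrak E$. The lower bound on $\pi_n$ now follows from Theorem~\ref{t:minimax}(i) with $z=1$, applied to each pair of ellipsoids, and \eqref{scale}.

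\emph{The groups.} Let $l=\lfloor\log_2n\rfloor$ and $m_i(\beta)=\#\{j:\beta_j<2^i\}$ for $1\le i\le l$. Two ellipsoids are put in the same group if these $l$ numbers agree. Since $m_i(\beta)\le n^{1/\eta}$, we have
\[
\log M\le l\log(1+n^{1/\eta})\le C(\log n)^2.
\]
So Assumption~\ref{a:coll} holds with $J=0$ and $R=1$ for $n\ge n_0(\eta)$.

\emph{Merging two groups.} Fix $g,g'$ and $\delta$. From each of the two groups choose an ellipsoid with $\omega(t_0;\cdot)\le\delta$, and call these $\cF_g$ and $\cF_{g'}$. If only one group contains such an ellipsoid, use it twice. If neither does, then $\cC_{gg'}(t_0,\delta)=\{0\}$ and there is nothing to prove. Put $c=2(1+\tau)$ and consider the convex set
\[
\mathcal N:=\{h:\ \|h\|_1\le ct_0,\ |\ell(h)|\le c\delta\}.
\]

Let $f\in\cF_\beta^1$, where this ellipsoid belongs to group $g$ and has modulus at most $\delta$. Put $m=m_l(\beta)$. For $j\le m$ the weights of $\cF_g$ are at most $2\beta_j$, so $\Pi_mf\in\sqrt2\,\cF_g$. For $j>m$ we have $\beta_j\ge n/2$, so $\|\Pi_m^\perp f\|_1\le\sqrt2\,\tau t_0\le ct_0$. As $\Pi_m^\perp f\in\cF_\beta^1$, \eqref{scale} shows that $\Pi_m^\perp f\in\mathcal N$. The same argument applies to group $g'$. By convexity,
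\[
\cC_{gg'}(t_0,\delta)\subset\sqrt2\,\hull\{\cF_g,\cF_{g'}\}+\mathcal N.
\]
Decompose $h=h'+h''$ accordingly and suppose that $\|h\|_1\le t_0$. Then $h'/(1+c)$ belongs to $\hull\{\cF_g,\cF_{g'}\}$ and has $\|\cdot\|_1$-norm at most $t_0$. Therefore $|\ell(h)|\le(1+c)\sqrt{Q_n}\,\delta+c\delta$, which gives
\[
\omega\big(t_0;\cC_{gg'}(t_0,\delta)\big)\le(1+2c)\sqrt{Q_n}\,\delta.
\]

\emph{Conclusion.} For $t\in\{t_1,\dots,t_{k_n}\}$ we have $1\le t/t_0\le\sqrt{2K_{k_n}}\le C\log n$, and $\cC_{gg'}(t,\delta)\subset\cC_{gg'}(t_0,\delta)$. By \eqref{scale}, condition \eqref{Lambda} holds with $\Lambda=C\sqrt{Q_n}\log n$. Moreover $u_n\le C(\log n)^2$ uniformly over $\mathfrak E$. Since $\sigma\le1$, Theorem~\ref{t:main} is uniform over the error distributions. For all $\cF\in\mathfrak E$ it yields
\[
\cR_n[\hl;\cF]\le C\,Q_n(\log n)^2\,u_n\big\{\omega^2(t_0;\cF)+t_0^2\big\}\le C\,Q_n(\log n)^4\,\cR_n^*[\cF].\qedhere
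\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Armstrong and Koles\'ar(2018)]{AK18} T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683, 2018.
\bibitem[Brown and Low(1996)]{BL96} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535, 1996.
\bibitem[Cai and Hall(2006)]{CH06} T.~T. Cai and P.~Hall. Prediction in functional linear regression. \emph{Ann. Statist.} 34, 2159--2179, 2006.
\bibitem[Cai and Low(2004)]{CL04} T.~T. Cai and M.~G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576, 2004.
\bibitem[Cai and Low(2005)]{CL05} T.~T. Cai and M.~G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.} 33, 2311--2343, 2005.
\bibitem[Cai and Yuan(2012)]{CY12} T.~T. Cai and M.~Yuan. Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216, 2012.
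\bibitem[Comte and Johannes(2012)]{CJ12} F.~Comte and J.~Johannes. Adaptive functional linear regression. \emph{Ann. Statist.} 40, 2765--2797, 2012.
\bibitem[Donoho(1994)]{Do94} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270, 1994.
\bibitem[Goldenshluger and Nemirovski(1997)]{GN97} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170, 1997.
\bibitem[Hirshberg and Wager(2021)]{HW21} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227, 2021.
\bibitem[Johannes and Schenk(2012)]{JS12} J.~Johannes and R.~Schenk. Adaptive estimation of linear functionals in functional linear models. \emph{Math. Methods Statist.} 21, 2012. Numbering as in arXiv:1112.2855.
\bibitem[Johannes and Schenk(2013)]{JS13} J.~Johannes and R.~Schenk. On rate optimal local estimation in functional linear regression. \emph{Electron. J. Stat.} 7, 2013. arXiv:0902.0645.
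\bibitem[Juditsky and Nemirovski(2020)]{JN20} A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9, 2020.
\bibitem[Koltchinskii and Mendelson(2015)]{KM15} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 12991--13008, 2015.
\bibitem[Ledoux and Talagrand(1991)]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lepski(1990)]{Le90} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466, 1990.
\bibitem[Nemirovsky and Yudin(1983)]{NY83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pathak et~al.(2024)]{PWX24} R.~Pathak, M.~J. Wainwright and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.
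\end{thebibliography}

\end{document}
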